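# Gaussian optimality and its breakdown in the double-sided information bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-sided information bottleneck compresses two correlated views separately, at rates $R_1$ and $R_2$, so that the two representations share as much information as possible. For a bivariate Gaussian source, Gaussian encoders are known to attain the leading term of the optimum as the correlation $\rho$ tends to zero, and to be suboptimal at $\rho=1$. We prove that for every pair of rates, Gaussian encoders are exactly optimal, and are the only optimizers, on an interval of positive correlations. We also show that skewed encoders beat them whenever $\rho$ exceeds an explicit value $\rho_\star(R_1,R_2)$. The two bounds match asymptotically, constant included, when one rate tends to zero and the other stays bounded. In particular, when both rates are small, the transition occurs at $\rho=(1+o(1))\sqrt{R_1R_2}$, with rates measured in nats.

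## 1 Introduction

Many methods for learning representations start from two views of the same object and keep what the views have in common. The information bottleneck of Tishby et al. [1] describes the case in which one view is compressed. When both are compressed, one obtains the symmetric, or *double-sided*, information bottleneck [2]. This objective underlies information-theoretic co-clustering [3, 4] and simultaneous dimensionality reduction [5].

For Gaussian data, the one-sided problem is solved at every rate and correlation by a linear map followed by Gaussian noise [6, 7]. It follows that in the double-sided problem, each Gaussian encoder is a best response to the other. Best responses are enough to solve a max–min variant [8], but they do not certify a joint maximum, since the encoders may gain by deviating together. Dikshtein, Ordentlich, and Shamai [9], whose work is the closest to ours, showed that Gaussian encoders attain the optimum up to $o(\rho^2)$ as $\rho\to0$, and that quantizers beat them at $\rho=1$. This leaves two questions. Are Gaussian encoders *exactly* optimal at positive correlations? If so, where does their optimality end?

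The usual tools do not answer these questions. The doubling argument of Geng and Nair [10] and Courtade's inequality for long Markov chains [11] give conclusions that hold at every correlation, whereas Gaussian optimality here does not. A Taylor expansion in $\rho$ is also insufficient. A competitor may be arbitrarily close to Gaussian, so the remainder has to be compared with that competitor's own loss. Such comparisons can fail for mixtures with rare, distant components, which also obstruct stability of the entropy power inequality [12].

We answer the first question for all rates, and we answer the second with the sharp constant when a rate is small. We first expand the objective around the Gaussian encoders having the same second moments. We then control the remainder by showing that an *optimal* encoder has posteriors with nearly Gaussian tails, since it could otherwise be improved by splitting a symbol. This step combines the perturbation of Anantharam et al. [13] with Herbst's argument [14]. Our counterexamples use cubic Hermite perturbations, a technique introduced for Gaussian networks by Abbe and Zheng [15].

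Section 2 defines the problem and states the results. Section 3 collects estimates that hold for all feasible encoders. Section 4 proves optimality and suboptimality, and Section 5 discusses what remains open. Proofs of the lemmas are in the appendices.

**Notation:** Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The variables $G,G',G'',G_1,G_2$ are independent standard normals. The Hermite polynomials are $H_k(x)=\mathbb E(x+iG)^k$, so $\mathbb E H_k(G)^2=k!$.

## 2 Problem formulation

### 2.1 The double-sided objective

Let $X$ and $Y$ be jointly Gaussian with zero means, unit variances, and correlation $\rho\in(0,1)$. Negative correlations are handled by replacing $Y$ with $-Y$. Fix $R_1,R_2\in(0,\infty)$ and consider

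$$
\sup\big\{I(U;V):\ U-X-Y-V,\quad I(U;X)\le R_1,\quad I(V;Y)\le R_2\big\}. \tag{1}
$$

The supremum is over encoders $p_{U|X}$ and $p_{V|Y}$ with arbitrary standard Borel alphabets. Define

$$
a=1-e^{-2R_1},\qquad b=1-e^{-2R_2},\qquad g(\alpha,\beta)=-\tfrac12\log(1-\rho^2\alpha\beta).
$$

We call $U$ *Gaussian* if the law of $X$ given $U$ is $\mathcal N(M,1-a)$, where $M=\mathbb E[X|U]\sim\mathcal N(0,a)$. Such an encoder is equivalent to $\sqrt a\,X+\sqrt{1-a}\,G$. The definition for $V$ uses $b$ in place of $a$. A Gaussian pair is feasible in (1) and has value $g(a,b)$.

### 2.2 Main results

Our first theorem establishes exact optimality at every pair of rates.

**Theorem 1.** *There is an absolute constant $c>0$ such that if $\rho\le c\sqrt{ab}$, then the value of (1) is $g(a,b)$, and every optimal pair is Gaussian.*

To describe where optimality ends, let

$$
\Gamma=\begin{pmatrix}1/2&1/2\\1/2&1/3\end{pmatrix},\qquad
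\Sigma_a=\begin{pmatrix}2a(1-a)&0\\0&6(1-a)^2\end{pmatrix},\qquad
A=\Sigma_a^{1/2}\,\Gamma\,\Sigma_b^{1/2},\qquad
\rho_\star=\frac{\sqrt{ab}}{\|A\|}.
$$

**Theorem 2.** *If $\rho>\rho_\star$, then the value of (1) is strictly larger than $g(a,b)$.*

Since $\|A\|\ge A_{22}=2(1-a)(1-b)$, Theorems 1 and 2 agree up to a constant factor when the rates are bounded. The next theorem shows that $\rho_\star$ is asymptotically exact.

**Theorem 3.** *For every $\bar R<\infty$, there is a constant $C_{\bar R}$ with the following property. If $R_1,R_2\le\bar R$ and*

$$
\rho\le\big(1-C_{\bar R}\,(ab)^{1/16}\big)\rho_\star,
$$

*then the value of (1) is $g(a,b)$, and every optimal pair is Gaussian.*

### 2.3 Examples

**Example 1.** Suppose $R_1$ is fixed and $R_2\to0$. Then $\|A\|^2\to(1-a)(4-a)$, so the transition occurs at

$$
\rho=(1+o(1))\sqrt{\frac{2aR_2}{(1-a)(4-a)}}.
$$

If both rates tend to zero, then $\|A\|\to2$ and the transition occurs at $(1+o(1))\sqrt{R_1R_2}$.

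**Example 2.** Far above the transition, Gaussian encoders lose an unbounded factor. Fix $\rho$, take $U=\mathbf 1\{X>t\}$ and $V=\mathbf 1\{Y>t\}$, and let $\pi=\mathbb P(X>t)\to0$. Both rates equal $R=\pi^{1+o(1)}$, while $\mathbb P(U=V=1)=\pi^{2/(1+\rho)+o(1)}$. Hence $I(U;V)\ge R^{2/(1+\rho)+o(1)}$, whereas Gaussian encoders achieve $O(R^2)$.

## 3 Properties of feasible encoders

For a feasible $U$, let $\mu_u$ be the law of $X$ given $U=u$, and define

$$
M=\mathbb E[X|U],\quad \xi=X-M,\quad \alpha=\mathbb EM^2,\quad \delta_U=a-\alpha,\quad s_U=\big(\mathbb E[M\xi^2],\ \mathbb E[\xi^3]\big)^\top.
$$

We call $\delta_U$ the *deficit* of $U$ and $s_U$ its *skewness*. Conditionally on $U$, couple $X$ monotonically with a variable $X^\circ\sim\mathcal N(M,1-\alpha)$. Then $\xi^\circ=X^\circ-M$ is independent of $U$. Set

$$
w_U^2=\mathbb E\big[(X-X^\circ)^2\,\big|\,U\big].
$$

For $V$, we write $N=\mathbb E[Y|V]$, $\beta=\mathbb EN^2$, and $\delta_V=b-\beta$, and we define $s_V$, $Y^\circ$, and $w_V$ in the same way. Every statement about $U$ has a counterpart for $V$.

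The first lemma, proved in Appendix A.1, shows that the deficit controls the distance of the posteriors from Gaussians.

**Lemma 1.** *We have $\delta_U\ge0$,*

$$
\mathbb Ew_U^2\le4\delta_U,\qquad\text{and}\qquad D(P_{U,\xi}\,\|\,P_{U,\xi^\circ})\le\frac{\delta_U}{2(1-a)}.
$$

*If $\delta_U=0$, then $U$ is Gaussian.*

The law of $M$ may be discrete even when the deficit is tiny. However, it is close to Gaussian when tested against entire functions. Fix $\tau=10^{-3}$, and for an entire function $F$ on $\mathbb C^2$, let $\|F\|_\tau=\sup_z|F(z)|e^{-\tau\|z\|^2}$. The following lemma is proved in Appendix A.2.

**Lemma 2.** *Let $(M^*,X^*)$ be centered and jointly Gaussian, with the same covariance as $(M,X)$. Then*

$$
|\mathbb EF(M,X)-\mathbb EF(M^*,X^*)|\le C\sqrt{\delta_U}\,\|F\|_\tau .
$$

We next bound the skewness that a given deficit allows. The proof is in Appendix A.3.

**Lemma 3.** *We have*

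$$
\|s_U\|\le C\min\{\delta_U^{1/2},a^{3/4}\}\qquad\text{and}\qquad s_Us_U^\top\preceq\delta_U\Big(\Sigma_a+\frac{C\sqrt{\delta_U}}{1-a}I_2\Big).
$$

The last lemma of this section, proved in Appendix A.4, expands the objective. Define

$$
T_U=\mathbb E\big[w_U^2\big(1+\xi^2e^{2\rho^2\xi^2}\big)\big],
$$

and define $T_V$ similarly.

**Lemma 4.** *If $\rho\le c$, then every feasible pair satisfies*

$$
I(U;V)\le g(\alpha,\beta)+\rho^3\,s_U^\top\Gamma s_V+C\rho^4\Big(\sqrt{\delta_U\delta_V}+b^2T_U+a^2T_V\Big).
$$

*Moreover, $T_U\le C\sqrt{\delta_U}$ and $T_V\le C\sqrt{\delta_V}$.*

Lemma 4 explains the value of $\rho_\star$. Small deficits reduce the first term by about $\frac{\rho^2}{2}(b\delta_U+a\delta_V)$, while skewness recovers at most about $\rho^3\|A\|\sqrt{\delta_U\delta_V}$. To make this comparison rigorous, we need a bound on $T_U$ that is linear in the deficits. This is where we use optimality.

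## 4 Gaussian encoders

### 4.1 Optimality

For a law $\mu$ of $X$, let $\mu P$ be the resulting law of $V$. For $z\in\mathbb R$, let $\mu_{u,z}(dx)\propto e^{zx}\mu_u(dx)$. The next lemma, proved in Appendix B.1, expresses the fact that splitting a symbol cannot improve an optimal encoder.

**Lemma 5.** *The supremum in (1) is attained. If $(U,V)$ is optimal, then for each $z$ and almost every $u$,*

$$
D(\mu_{u,z}P\,\|\,\mu_uP)\le\frac{I(U;V)}{R_1}\,D(\mu_{u,z}\,\|\,\mu_u).
$$

If $V$ is nearly Gaussian, it detects large displacements of $X$. Lemma 5 then forces the posteriors of $U$ to be concentrated, which gives the following bound. The proof is in Appendix B.2.

**Lemma 6.** *Suppose $\rho\le c$ and $(U,V)$ is optimal, with $I(U;V)\le\rho^2ab$ and $\beta\ge b/2$. Then*

$$
T_U\le C\Big(\delta_U+\frac{\rho^2\delta_V}{b^2}\Big).
$$

Both optimality theorems follow from one inequality.

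**Proposition 1.** *Let $\epsilon=\rho\,(ab)^{-1/4}$. If $\epsilon\le c$, then every optimal pair satisfies $\delta_U\le C\epsilon a$, $\delta_V\le C\epsilon b$, and*

$$
(1-C\epsilon)\,\Delta\le2\rho\,s_U^\top\Gamma s_V,\qquad\text{where }\Delta=b\delta_U+a\delta_V. \tag{2}
$$

*Proof.* Note that $\rho\le\epsilon$. Optimality gives

$$
I(U;V)-g(\alpha,\beta)\ge g(a,b)-g(\alpha,\beta)\ge\tfrac12\rho^2(ab-\alpha\beta). \tag{3}
$$

Since $\delta_U\le a$ and $\delta_V\le b$, Lemmas 3 and 4 give

$$
I(U;V)-g(\alpha,\beta)\le C\rho^3(ab)^{3/4}+C\rho^4(ab)^{1/2}\le C\epsilon\rho^2ab .
$$

As $ab-\alpha\beta\ge\max\{b\delta_U,a\delta_V\}$, the bounds on the deficits follow. For small $\epsilon$, we also obtain $I(U;V)\le\rho^2ab$, $\alpha\ge a/2$, and $\beta\ge b/2$.

Thus Lemma 6 applies to both encoders. Substituting it into Lemma 4, and using (3) with $ab-\alpha\beta=\Delta-\delta_U\delta_V$, we get

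$$
\Delta-\delta_U\delta_V\le2\rho\,s_U^\top\Gamma s_V+C\Big(\rho^2\sqrt{\delta_U\delta_V}+\rho^2\Delta+\rho^4(\delta_U+\delta_V)\Big).
$$

We have $\delta_U\delta_V\le C\epsilon\Delta$ and

$$
2\sqrt{ab\,\delta_U\delta_V}\le\Delta. \tag{4}
$$

Since $\rho^4=\epsilon^4ab$, each of the three terms in parentheses is at most $\epsilon^2\Delta$. This proves (2). ∎

**Proof of Theorem 1.** If $\rho\le c\sqrt{ab}$, then $\epsilon\le c$. By Lemma 3 and (4), the right side of (2) is at most $C\rho\Delta/\sqrt{ab}$. For sufficiently small $c$, this forces $\Delta=0$. Both encoders are then Gaussian by Lemma 1. ∎

**Proof of Theorem 3.** In this proof, $C'$ denotes a constant depending only on $\bar R$. Since $\|A\|\ge2(1-a)(1-b)\ge1/C'$ and $\rho\le\rho_\star$, we have $\epsilon\le C'(ab)^{1/4}$. The hypothesis forces $(ab)^{1/16}<1/C_{\bar R}$, so Proposition 1 applies if $C_{\bar R}$ is large.

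By Lemma 3 and the bound $\delta_U\le C\epsilon$, we may write

$$
s_U=\sqrt{\delta_U}\,\big(\Sigma_a+C'\sqrt\epsilon\,I_2\big)^{1/2}x\qquad\text{with }\|x\|\le1,
$$

and similarly for $s_V$. Hence $s_U^\top\Gamma s_V\le(1+C'\epsilon^{1/4})\|A\|\sqrt{\delta_U\delta_V}$. Inequalities (2) and (4) now give

$$
(1-C\epsilon)\,\Delta\le(1+C'\epsilon^{1/4})\frac{\rho}{\rho_\star}\,\Delta .
$$

Since $\epsilon^{1/4}\le C'(ab)^{1/16}$, a sufficiently large $C_{\bar R}$ forces $\Delta=0$. Lemma 1 completes the proof. ∎

### 4.2 Suboptimality

We prove Theorem 2 by skewing both encoders in the same direction.

**Proof of Theorem 2.** The matrix $A$ has nonnegative entries. We may therefore choose entrywise nonnegative vectors $x,x'$ with $\|x\|^2=a$, $\|x'\|^2=b$, and $x^\top Ax'=\|A\|\sqrt{ab}=ab/\rho_\star$. Set

$$
(p,q)^\top=\Sigma_a^{1/2}x,\qquad (p',q')^\top=\Sigma_b^{1/2}x',\qquad k=-3p-q,\qquad k'=-3p'-q'.
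$$

Direct expansion gives

$$
\tfrac12(k+p)(k'+p')-\tfrac16kk'=(p,q)\,\Gamma\,(p',q')^\top. \tag{5}
$$

*Step 1: The direction of perturbation.* For $\alpha,\beta\in(0,1)$, let $M-X-Y-N$ be the jointly Gaussian chain with $\mathbb E[X|M]=M$, $\mathbb E[Y|N]=N$, $\mathbb EM^2=\alpha$, and $\mathbb EN^2=\beta$. Write $M=\sqrt\alpha\,G_1$ and $X-M=\sqrt{1-\alpha}\,G_2$, and let

$$
h=\frac{k\,H_3(G_1)}{6\alpha^{3/2}}+\frac{p\,G_1H_2(G_2)}{2\sqrt\alpha\,(1-\alpha)}+\frac{q\,H_3(G_2)}{6(1-\alpha)^{3/2}}.
$$

Define $h'$ from $(N,Y)$ in the same way, using $\beta,k',p',q'$.

We have $\mathbb E[h|X]=(k+3p+q)H_3(X)/6=0$. The function $\mathbb E[hM|X]$ is an even polynomial of degree at most four. Its Hermite coefficients are determined by

$$
\mathbb E[hM]=0,\qquad \mathbb E[hMH_2(X)]=k+p,\qquad \mathbb E[hMH_4(X)]=0.
$$

The last equality holds because $\mathbb E[h|X]=0$ and $(M-\alpha X)H_4(X)$ is orthogonal to all cubic polynomials. Thus $\mathbb E[hM|X]=(k+p)H_2(X)/2$.

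The information density of $(M,N)$ is

$$
\iota(m,n)=g(\alpha,\beta)+\frac{2\rho mn-\rho^2\beta m^2-\rho^2\alpha n^2}{2(1-\rho^2\alpha\beta)}. \tag{6}
$$

Only its $mn$ term contributes to $\mathbb E[hh'\iota]$, because $\mathbb E[h|X]=\mathbb E[h'|Y]=0$. Consequently,

$$
J:=\mathbb E[hh'\iota]-\mathbb E\big[\mathbb E[h|M]\,\mathbb E[h'|N]\big]=\frac{\rho^3(k+p)(k'+p')}{2(1-\rho^2\alpha\beta)}-\frac{\rho^3kk'}6 .
$$

At $(\alpha,\beta)=(a,b)$, identity (5) and the inequality $kk'\ge0$ give the first of the following relations, and orthogonality gives the other two:

$$
J\ge\frac{\rho}{\rho_\star}\cdot\frac{\rho^2ab}{1-\rho^2ab},\qquad \mathbb E\operatorname{Var}(h|M)=\frac a{1-a},\qquad \mathbb E\operatorname{Var}(h'|N)=\frac b{1-b}.
$$

*Step 2: Truncation.* Fix $1<\kappa_1<\kappa_2<\kappa_3<\rho/\rho_\star$. Clip $h$ to $[-j,j]$ and subtract its conditional mean given $X$. Do the same for $h'$ given $Y$. The resulting functions are bounded, odd, and conditionally centered. They converge to the original ones in $L^4$ as $j\to\infty$, and for fixed $j$, the three quantities above are continuous in $(\alpha,\beta)$. Hence, for a large fixed $j$ and all $(\alpha,\beta)$ near $(a,b)$, the new functions satisfy

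$$
J\ge\frac{\kappa_3\rho^2ab}{1-\rho^2ab},\qquad \mathbb E\operatorname{Var}(h|M)\le\frac{\kappa_1a}{1-a},\qquad \mathbb E\operatorname{Var}(h'|N)\le\frac{\kappa_1b}{1-b}.
$$

*Step 3: The encoders.* For small $t>0$, take $\alpha=a(1-\kappa_2t^2)$ and $\beta=b(1-\kappa_2t^2)$, and set

$$
p_{U|X}=(1+th)\,p_{M|X},\qquad p_{V|Y}=(1+th')\,p_{N|Y}.
$$

Gaussian information densities are even, so they are orthogonal to $h$ and $h'$. Therefore

$$
\begin{aligned}
I(U;X)&=I(M;X)+D(P_{UX}\|P_{MX})-D(P_U\|P_M)\\
&=-\tfrac12\log(1-\alpha)+\tfrac{t^2}2\,\mathbb E\operatorname{Var}(h|M)+O(t^3)\\
&\le R_1-\frac{(\kappa_2-\kappa_1)\,a\,t^2}{2(1-a)}+O(t^3).
\end{aligned}
$$

The same calculation applies to $V$, so the pair is feasible for small $t$. The variational bound $D(P\|Q)\ge\mathbb E_P\,\iota+1-\mathbb E_Q\,e^{\iota}$ (see [16]), applied with $P=P_{UV}$ and $Q=P_U\otimes P_V$, gives

$$
I(U;V)\ge g(\alpha,\beta)+t^2J\ge g(a,b)+\frac{(\kappa_3-\kappa_2)\rho^2ab}{1-\rho^2ab}\,t^2-O(t^4).
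$$

This exceeds $g(a,b)$ for small $t$. ∎

## 5 Discussion

We have shown that Gaussian encoders solve the double-sided information bottleneck exactly at every pair of rates, provided the correlation is small enough. At low rates, their optimality ends for a specific reason: the two encoders profit from skewing their outputs together, although neither profits from doing so alone. In contrast to the one-sided problem, Gaussian data can therefore require non-Gaussian representations at arbitrarily weak correlations.

Several questions remain. We have not optimized the constant in Theorem 1, and we have not proved that the set of correlations at which Gaussian encoders are optimal is an interval. At high rates, $\rho_\star$ exceeds one and Theorem 2 gives no information, so our results do not locate the transition there. Finally, our estimates concern a scalar pair $(X,Y)$, and do not address vector sources or block encoders.

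## Appendix A: Proofs for Section 3

We first record some moment bounds. We have $M^2+X^2+(X^\circ)^2\le3M^2+X^2+2(\xi^\circ)^2$. For $0\le t<1/2$, each $Z\in\{M,X,\xi^\circ\}$ satisfies $\mathbb Ee^{tZ^2}\le\mathbb Ee^{tG^2}$, by Jensen's inequality in the case of $M$. Hölder's inequality therefore gives

$$
\mathbb E\exp\Big(32\tau\big(M^2+X^2+(X^\circ)^2\big)\Big)\le C. \tag{7}
$$

Define the weight

$$
W_U=\mathbb E\Big[e^{4\tau(X^2+(X^\circ)^2)}\,\Big|\,U\Big]\ge1,
$$

so that $\mathbb EW_U^8\le C$. Jensen's inequality and $|zx|\le z^2/(4\tau)+\tau x^2$ give

$$
e^{4\tau M^2}\le W_U,\qquad w_U^2\le CW_U,\qquad \mathbb E[e^{\tau\xi^2}|U]\le W_U,\qquad \mathbb E[e^{z\xi+\tau X^2}|U]\le e^{Cz^2}W_U. \tag{8}
$$

### A.1 Proof of Lemma 1

For $v>0$,

$$
\mathbb E\,D\big(\mu_U\,\|\,\mathcal N(M,v)\big)=I(U;X)+\tfrac12\log v+\frac{1-\alpha-v}{2v}.
$$

At $v=1-a$, this is at most $\delta_U/(2(1-a))$, so $\delta_U\ge0$. The expression is minimized at $v=1-\alpha$, which proves the divergence bound.

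Talagrand's inequality [17] states that the squared quadratic Wasserstein distance between $\mu$ and $\mathcal N(m,v)$ is at most $2vD(\mu\|\mathcal N(m,v))$. The expected squared distance from $\mu_U$ to $\mathcal N(M,1-a)$ is thus at most $\delta_U$. The distance from $\mathcal N(M,1-a)$ to $\mathcal N(M,1-\alpha)$ is $\sqrt{1-\alpha}-\sqrt{1-a}\le\sqrt{\delta_U}$. Since the monotone coupling is optimal, the triangle inequality gives $\mathbb Ew_U^2\le4\delta_U$.

If $\delta_U=0$, then $X=M+\xi$ with $\xi\sim\mathcal N(0,1-a)$ independent of $U$. Dividing characteristic functions shows that $M\sim\mathcal N(0,a)$. ∎

Combining Lemma 1 with (8) and the Cauchy–Schwarz inequality, we obtain

$$
\mathbb E[w_U^2W_U^3]\le C\,(\mathbb Ew_U^2)^{1/2}(\mathbb EW_U^7)^{1/2}\le C\sqrt{\delta_U}. \tag{9}
$$

### A.2 Proof of Lemma 2

Assume $\|F\|_\tau=1$ and let $\sigma^2=1-\alpha$. Define the entire functions

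$$
f(m)=\mathbb EF(m,m+\sigma G'),\qquad \tilde f(x)=\mathbb Ef(x+i\sigma G).
$$

The law of $G''+iG$ is rotation invariant, so the mean value property gives $\mathbb E\tilde f(m+\sigma G'')=f(m)$. Consequently,

$$
\mathbb EF(M,X^\circ)=\mathbb Ef(M)=\mathbb E\tilde f(X^\circ),\qquad \mathbb EF(M^*,X^*)=\mathbb Ef(M^*)=\mathbb E\tilde f(X).
$$

The difference to be bounded is therefore

$$
\mathbb E\big[F(M,X)-F(M,X^\circ)\big]+\mathbb E\big[\tilde f(X^\circ)-\tilde f(X)\big].
$$

Cauchy's estimate on discs of radius one gives $\|\nabla F(z)\|\le Ce^{2\tau\|z\|^2}$, and hence $|\tilde f'(x)|\le Ce^{6\tau x^2}$ for real $x$. The absolute value of the difference is at most

$$
C\,\mathbb E\Big[|X-X^\circ|\,e^{6\tau(M^2+X^2+(X^\circ)^2)}\Big].
$$

The result follows from the Cauchy–Schwarz inequality, Lemma 1, and (7). ∎

### A.3 Proof of Lemma 3

Write $s_U=(p,q)^\top$. Since $\mathbb EX^3=0$ and $\mathbb E[\xi|U]=0$, we have

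$$
\mathbb EM^3=-3p-q,\qquad \mathbb E[MX^2]=\mathbb EM^3+p. \tag{10}
$$

Also, $p=\mathbb E[M(\xi^2-(\xi^\circ)^2)]$ and $q=\mathbb E[\xi^3-(\xi^\circ)^3]$. Both are at most $C\sqrt{\delta_U}$ in absolute value, by Lemma 1 and (7).

Next, $|\mathbb E[\xi^2-(\xi^\circ)^2|U]|\le Cw_UW_U$, so (9) gives $|p|\le C\sqrt\alpha\,\delta_U^{1/4}\le Ca^{3/4}$. Hölder's inequality gives $\mathbb E|M|^3\le\alpha^{3/4}(\mathbb EM^6)^{1/4}\le Ca^{3/4}$. By (10), $|q|\le Ca^{3/4}$ as well.

For the matrix inequality, we use the elementary bound $t\log t-t+1\ge\frac{3(t-1)^2}{2(t+2)}$. Together with the Cauchy–Schwarz inequality, it implies

$$
(\mathbb E_Pf-\mathbb E_Qf)^2\le2D(P\|Q)\cdot\frac{\mathbb E_Pf^2+2\,\mathbb E_Qf^2}{3}.
$$

Take $P=P_{U,\xi}$ and $Q=P_{U,\xi^\circ}$. With $\sigma^2=1-\alpha$ and $y\in\mathbb R^2$, let

$$
f=y_1M(\xi^2-\sigma^2)+y_2(\xi^3-3\sigma^2\xi).
$$

Then $\mathbb E_Pf=y^\top s_U$, $\mathbb E_Qf=0$, and

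$$
\mathbb E_Qf^2=2\alpha\sigma^4y_1^2+6\sigma^6y_2^2\le(1-a)\,y^\top\Sigma_ay+C\delta_U\|y\|^2.
$$

The function $f^2$ is a polynomial of degree at most six in $(M,\xi)$, so Lemma 1 and (7) give $|\mathbb E_Pf^2-\mathbb E_Qf^2|\le C\sqrt{\delta_U}\|y\|^2$. Since $2D(P\|Q)\le\delta_U/(1-a)$, the claim follows. ∎

### A.4 Proof of Lemma 4

For small $\rho$, (8) and (9) give $T_U\le C\,\mathbb E[w_U^2W_U]\le C\sqrt{\delta_U}$. We prove the expansion in three steps.

*Step 1: An exact decomposition.* For $s,t\in[0,1]$, let

$$
K_r^{s,t}(x,y)=(1-r^2st)^{-1/2}\exp\Big(\frac{2rxy-r^2tx^2-r^2sy^2}{2(1-r^2st)}\Big),\qquad K_r=K_r^{1,1}.
$$

Mehler's formula states that $K_r(x,y)=\sum_{k\ge0}r^kH_k(x)H_k(y)/k!$, and Gaussian integration gives

$$
K_r^{s,t}(x,y)=\mathbb EK_r\big(x+\sqrt{1-s}\,G,\ y+\sqrt{1-t}\,G'\big).
$$

For complex $r,x,y$ with $|r|\le1/4$, we have

$$
\big|K_r^{s,t}(x,y)\big|^{\pm1}\le2e^{|r|(|x|^2+|y|^2)}. \tag{11}
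$$

Let $\mathbb E_\otimes$ denote expectation when $(U,X,X^\circ)$ and $(V,Y,Y^\circ)$ are independent. The density of $P_{UV}$ with respect to $P_U\otimes P_V$ is $L=\mathbb E_\otimes[K_\rho(X,Y)|U,V]$. Define

$$
L_0=\mathbb E_\otimes[K_\rho(X^\circ,Y^\circ)|U,V]=K_\rho^{\alpha,\beta}(M,N).
$$

Then $\log L_0=\iota(M,N)$, with $\iota$ given by (6). Hence

$$
I(U;V)=g(\alpha,\beta)+\frac{\rho\,(\mathbb E[MN]-\rho\alpha\beta)}{1-\rho^2\alpha\beta}+(1-\mathbb E_\otimes L_0)+\mathcal D, \tag{12}
$$

where

$$
\mathcal D=\mathbb E_\otimes\Big[L\log\frac L{L_0}-L+L_0\Big]\le\mathbb E_\otimes\frac{(L-L_0)^2}{L_0}.
$$

*Step 2: The two middle terms.* Hermite expansions give

$$
\mathbb E[MN]=\rho\alpha\beta+\sum_{k\ge2}\frac{\rho^k}{k!}\,\mathbb E[MH_k(X)]\,\mathbb E[NH_k(Y)],
$$

$$
\mathbb E_\otimes L_0=1+\sum_{k\ge3}\frac{\rho^k}{k!}\,\mathbb EH_k(X^\circ)\,\mathbb EH_k(Y^\circ).
$$

We have $\mathbb E(|z|+|G|)^k\le C^k\sqrt{k!}\,e^{\tau|z|^2}$ for $k\ge1$, which justifies the second expansion for small $\rho$. It also shows that the functions

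$$
(m,x)\mapsto mH_k(x)\qquad\text{and}\qquad (m,x)\mapsto\mathbb EH_k(m+\xi^\circ)=\mathbb E(m+i\sqrt\alpha\,G)^k
$$

have $\|\cdot\|_\tau$-norm at most $C^k\sqrt{k!}$. For $k\ge2$, both have mean zero under the law of $(M^*,X^*)$. Lemma 2 therefore gives

$$
|\mathbb E[MH_k(X)]|+|\mathbb EH_k(X^\circ)|\le C^k\sqrt{k!\,\delta_U}.
$$

Since $\mathbb EH_3(X^\circ)=\mathbb EM^3$, the two middle terms of (12) sum to

$$
\rho^3\Big(\tfrac12\,\mathbb E[MX^2]\,\mathbb E[NY^2]-\tfrac16\,\mathbb EM^3\,\mathbb EN^3\Big),
$$

up to an error of at most $C\rho^4\sqrt{\delta_U\delta_V}$. By (10) and the algebraic identity (5), this expression equals $\rho^3s_U^\top\Gamma s_V$.

*Step 3: The remainder.* Write $L-L_0=d_1(U,N)+d_2(M,V)+d_{12}(U,V)$, where

$$
d_1(u,n)=\mathbb E\big[K_\rho^{1,\beta}(X,n)-K_\rho^{1,\beta}(X^\circ,n)\,\big|\,U=u\big],
$$

the function $d_2$ is defined symmetrically, and

$$
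d_{12}=\mathbb E_\otimes\big[K_\rho(X,Y)-K_\rho(X^\circ,Y)-K_\rho(X,Y^\circ)+K_\rho(X^\circ,Y^\circ)\,\big|\,U,V\big].
$$

Then $\mathcal D\le3\,\mathbb E_\otimes[(d_1^2+d_2^2+d_{12}^2)/L_0]$.

The conditional means of $X$ and $X^\circ$ agree, as do those of $Y$ and $Y^\circ$. In each of the three terms, we may thus replace the kernel $K$ by $\tilde K=K-1-\rho xy$. Apply Cauchy's estimates to (11), first on the circle $|r|=\tau/8$ and then in $x$ and $y$. For $\rho\le\tau/16$, this yields

$$
|\partial_x\tilde K|+|\partial_y\tilde K|+|\partial_x\partial_y\tilde K|\le C\rho^2e^{\tau(|x|^2+|y|^2)/4}.
$$

By the conditional Cauchy–Schwarz inequality, for every complex $n$,

$$
|d_1(U,n)|\le C\rho^2w_UW_U\,e^{\tau|n|^2/4},\qquad |d_{12}|\le C\rho^2w_UW_U\,w_VW_V .
$$

Since $1/L_0\le2W_UW_V$, inequality (9) gives $\mathbb E_\otimes[d_{12}^2/L_0]\le C\rho^4\sqrt{\delta_U\delta_V}$.

For $d_1$, fix $u$ and let $m=\mathbb E[X|U=u]$. The function $F_u(n)=d_1(u,n)^2/K_\rho^{\alpha,\beta}(m,n)$ is entire, and $\|F_u\|_\tau\le C\rho^4w_u^2W_u^3$. Lemma 2, applied to $V$, and (9) give

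$$
\mathbb E_\otimes[d_1^2/L_0]\le\mathbb EF_U(N^*)+C\rho^4\sqrt{\delta_U\delta_V},
$$

where $N^*\sim\mathcal N(0,\beta)$ is independent of $U$.

If $\beta=0$, then $F_u(N^*)=0$. Otherwise, $K_\rho^{1,\beta}(x,\cdot)$ is the density of $\mathcal N(\rho\beta x,\beta(1-\rho^2\beta))$ with respect to $\mathcal N(0,\beta)$. After an affine change of variables, $\mathbb EF_u(N^*)$ is therefore the $\chi^2$-divergence of $\kappa\xi+G$ from $\kappa\xi^\circ+G$ given $U=u$, where

$$
\kappa^2=\frac{\rho^2\beta}{1-\rho^2\beta}\le2\rho^2b .
$$

The density of $\kappa\xi^\circ+G$ is at least half the standard normal density. Hence

$$
\begin{aligned}
\mathbb EF_u(N^*)&\le2\sum_{k\ge2}\frac{\kappa^{2k}}{k!}\Big(\mathbb E\big[\xi^k-(\xi^\circ)^k\,\big|\,u\big]\Big)^2\\
&\le2w_u^2\sum_{k\ge2}\frac{k^2\kappa^{2k}}{k!}\,\mathbb E\big[\xi^{2k-2}+(\xi^\circ)^{2k-2}\,\big|\,u\big]\\
&\le C\kappa^4w_u^2\,\mathbb E\big[1+\xi^2e^{\kappa^2\xi^2}\,\big|\,u\big],
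\end{aligned}
$$

where the last step uses $k^2/k!\le2/(k-2)!$. Averaging over $u$ gives $\mathbb EF_U(N^*)\le C\rho^4b^2T_U$. The bound for $d_2$ is symmetric, and the lemma follows. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 5

*Existence.* Identify an encoder with the law of its posterior $\mu_U$. The possible laws are those with barycenter $\gamma=\mathcal N(0,1)$, and they form a weakly compact set. The rate $\mathbb ED(\mu_U\|\gamma)$ is lower semicontinuous, so the feasible set is compact.

The objective is $\mathbb E_\otimes[L\log L]$. Define $L_j$ by replacing $K_\rho$ with $\min\{K_\rho,j\}$ in the definition of $L$. Then $L_j$ is a bounded continuous function of the two posteriors. By Jensen's inequality, uniformly over encoders,

$$
\mathbb E_\otimes(L-L_j)^2\le\|(K_\rho-j)_+\|_{L^2(\gamma\otimes\gamma)}^2\to0,\qquad \mathbb E_\otimes L^2\le\frac1{1-\rho^2}.
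$$

Since $|t\log t-s\log s|\le C(|t-s|^{1/2}+(t+s)|t-s|)$, the objective is a uniform limit of continuous functions. It therefore attains its maximum.

*The inequality.* Let $(U,V)$ be optimal and put $\lambda=I(U;V)/R_1$. Let $Z$ be a binary variable generated from $(U,X)$. Consider the encoder that outputs $(U,Z)$ with probability $R_1/(R_1+I(Z;X|U))$, and an erasure otherwise. It is feasible, so optimality gives

$$
I(Z;V|U)\le\lambda\,I(Z;X|U). \tag{13}
$$

Let $E$ be a measurable set of symbols. Let $f(u,x)\ge0$ be bounded, with $\int f(u,\cdot)\,d\mu_u=1$ for $u\in E$, and write $\mu_u'=f(u,\cdot)\mu_u$. Following [13], take $\mathbb P(Z=1|u,x)=tf(u,x)\mathbf 1_E(u)$ for small $t>0$. Then

$$
I(Z;V|U)\ge t\,\mathbb E\big[\mathbf 1_E\,D(\mu_U'P\|\mu_UP)\big],\qquad I(Z;X|U)=t\,\mathbb E\big[\mathbf 1_E\,D(\mu_U'\|\mu_U)\big]+O(t^2).
$$

Substitute into (13) and let $t\to0$. The same argument applies to every measurable subset of $E$, so $D(\mu_u'P\|\mu_uP)\le\lambda D(\mu_u'\|\mu_u)$ for almost every $u\in E$.

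Now take $f(u,x)\propto\min\{e^{zx},j\}$, and exhaust the alphabet by sets on which the normalizing constant is bounded below. Finally, let $j\to\infty$. The right side converges by dominated convergence, because $W_u<\infty$ almost surely, and the left side is lower semicontinuous. ∎

### B.2 Proof of Lemma 6

Let $\ell=\rho^2\beta$ and $\eta=\rho\sqrt{\delta_V}/b$. We may assume $8\ell\le1$. Since $R_1\ge a/2$, the constant in Lemma 5 is at most $2\rho^2b\le4\ell$.

*Step 1: The response of $V$ to $X$.* Let $(N^*,Y^*)$ be centered and jointly Gaussian, with the covariance of $(N,Y)$. For real $x$ and complex $r,t$ with $|r|\le\tau$, define

$$
\mathcal E(r,t,x)=\mathbb E\big[e^{rtN}K_r(x,Y)\big]-\mathbb E\big[e^{rtN^*}K_r(x,Y^*)\big].
$$

This function is analytic in $(r,t)$. Lemma 2 and (11) give $|\mathcal E|\le C\sqrt{\delta_V}\,e^{\tau(|t|^2+x^2)}$.

The coefficient of $r^k$ in $e^{rtn}K_r(x,y)$ is a polynomial of degree at most $k$ in $(n,y)$. Since moments of order at most two agree, $\mathcal E$ vanishes to third order at $r=0$. The Schwarz lemma in $r$ and Cauchy's estimate in $t$ now give, for real $t$,

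$$
|\partial_t\mathcal E(\rho,t,x)|\le C\rho^3\sqrt{\delta_V}\,e^{t^2+\tau x^2}\le C\ell\eta\,e^{t^2+\tau x^2}.
$$

We also have $\mathcal E(\rho,0,x)=0$. Evaluating the Gaussian expectation, we conclude that

$$
\Big|\mathbb E[e^{\rho tN}|X=x]-e^{\ell tx+\ell(1-\ell)t^2/2}\Big|\le C\ell\eta\,|t|\,e^{t^2+\tau x^2}, \tag{14}
$$

$$
\big|\rho\,\mathbb E[N|X=x]-\ell x\big|\le C\ell\eta\,e^{\tau x^2}. \tag{15}
$$

*Step 2: A differential inequality.* Fix $u$ such that $W=W_u$ is finite and Lemma 5 holds for all rational $z$. Let $m$ be the mean of $\mu_u$ and let $\Lambda(z)=\log\mathbb E[e^{z\xi}|u]\ge0$. The measure $\mu_{u,z}$ has mean $m+\Lambda'(z)$, and $D(\mu_{u,z}\|\mu_u)=z\Lambda'(z)-\Lambda(z)$.

Lemma 5 and the Donsker–Varadhan inequality, with test function $8\rho zN$, give

$$
4\ell\big(z\Lambda'(z)-\Lambda(z)\big)\ge\mathbb E_{\mu_{u,z}P}[8\rho zN]-\log\mathbb E_{\mu_uP}\big[e^{8\rho zN}\big].
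$$

By (15), (8), and $\Lambda\ge0$, the first term on the right is at least

$$
8\ell z\big(m+\Lambda'(z)\big)-C\ell\eta\,|z|\,e^{Cz^2}W.
$$

For the second term, integrate (14) with $t=8z$ against $\mu_u$. The Gaussian expression integrates to $\exp\big(8\ell zm+\Lambda(8\ell z)+32\ell(1-\ell)z^2\big)\ge e^{-|zm|}$. Using $\log(x+y)\le\log x+y/x$ and (8), we obtain

$$
\log\mathbb E_{\mu_uP}\big[e^{8\rho zN}\big]\le8\ell zm+\Lambda(8\ell z)+32\ell z^2+C\ell\eta\,|z|\,e^{Cz^2}W.
$$

Convexity gives $\Lambda(8\ell z)\le8\ell\Lambda(z)$. Combining these bounds and dividing by $4\ell$ yields

$$
z\Lambda'(z)-\Lambda(z)\le8z^2+C_1\eta\,|z|\,e^{C_1z^2}W \tag{16}
$$

for an absolute constant $C_1$. By continuity, (16) holds for all real $z$.

*Step 3: Integration.* For $|z|\le1$, Taylor's formula and (8) give $\Lambda(z)\le Cz^2W$. Thus $\Lambda(z)\le C|z|$ when $|z|\le1/W$. For $z>1/W$, there are two cases.

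- Suppose $\eta W^2e^{C_1z^2}\le1$. Then (16) shows that $(\Lambda(y)/y)'\le8+C_1$ for $y\in[1/W,z]$. Integrating gives $\Lambda(z)\le C(z+z^2)$.
- Suppose $\eta W^2e^{C_1z^2}>1$. Then (8) gives $e^{\Lambda(z)}\le e^{Cz^2}W\le\eta^2W^5e^{(C+2C_1)z^2}$.

Negative $z$ are handled in the same way. Hence, for an absolute constant $C_2$ and all real $z$,

$$
e^{\Lambda(z)}\le C_2\,e^{C_2z^2}\big(1+\eta^2W^5\big).
$$

Substituting $z=G/(2\sqrt{C_2})$ and averaging over $G$, we get

$$
\mathbb E\big[e^{\xi^2/(8C_2)}\,\big|\,u\big]\le C\big(1+\eta^2W^5\big).
$$

If $\rho^2\le1/(32C_2)$, then $1+\xi^2e^{2\rho^2\xi^2}\le Ce^{\xi^2/(8C_2)}$. Lemma 1 and (8) now give

$$
T_U\le C\,\mathbb E\big[w_U^2\big(1+\eta^2W_U^5\big)\big]\le C\big(\delta_U+\eta^2\,\mathbb EW_U^6\big)\le C\Big(\delta_U+\frac{\rho^2\delta_V}{b^2}\Big).\qquad\blacksquare
$$
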